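# Faster GPUs, Slower Pipeline: The Throughput of FIFO Scheduling in Pipelined Model Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

HetPipe partitions a DNN so as to minimize the largest stage time, keeps $N$ minibatches in flight, and lets each GPU run its forward and backward tasks in FIFO order. We ask whether this scheduler delivers the throughput of the slowest stage when $N$ is large. If all stage times are equal, it does, from every state and however each stage divides its time between the two passes. This guarantee is not robust. There is an absolute constant $c>0$ such that, for every $\gamma>0$, some balanced five-stage pipeline can become slower by a factor $1+c$ when its stage times are *shortened* by at most $\gamma$. The slowdown is triggered by finitely many late tasks, lasts forever, and occurs for every large $N$. We also bound the loss of every work-conserving schedule by a factor of two, plus a term that vanishes as $N$ grows.

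## 1 Introduction

Suppose that a laboratory has balanced a training pipeline over five GPUs and then replaces three of them with slightly faster ones. Nobody expects a gain, since the two old GPUs are still there. Nobody expects a loss either. If idle time does appear, the usual remedy is to admit more minibatches.

These expectations rest on the belief that a well-filled pipeline runs at the speed of its slowest stage. HetPipe [1] relies on the same belief when it chooses the partition with the smallest maximum stage time. Its scheduler, however, prescribes no order between forward and backward tasks. Each GPU serves them first-in, first-out (FIFO). Does this scheduler achieve the quantity that the partitioner optimizes?

We give three answers. First, no work-conserving schedule loses more than a factor of about two, and for each $N$ there are pipelines on which FIFO loses that much. Second, FIFO approaches full throughput on every exactly balanced pipeline. Finally, and this is our main result, the answer in general is no. An arbitrarily small imbalance can sustain an oscillation that wastes a fixed fraction of every GPU, however many minibatches are admitted.

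## 2 Background

### 2.1 Pipeline Execution in a Virtual Worker

A pipeline has $k\ge2$ stages, one per GPU. At stage $i<k$, a forward task takes time $f_i>0$ and a backward task takes time $b_i>0$. As in HetPipe, the last stage runs both passes as one task, of length $\ell>0$. A minibatch visits stages $1,\dots,k,\dots,1$, and tasks of the same type are served in minibatch order. There are $N$ minibatches in flight, called $N_m$ in [1]. When one finishes, a new one joins the queue of stage 1.

We include communication in the task times, as HetPipe's partitioner does. We study one virtual worker that never waits for the parameter server.

The *stage times* are $f_i+b_i$ and $\ell$. Let $\sigma$ be their maximum and $L$ their sum. The pipeline is *balanced* if they are all equal. The *period* of an execution is $\limsup_n C_n/n$, where $C_n$ is the completion time of minibatch $n$.

Every period is at least $\sigma$. With $N\ge2k-1$, period $\sigma$ is attained by the fixed schedule in which each stage runs one task of each type per slot of length $\sigma$.

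A *state* lists the ordered contents of all queues. In the *cold state*, all $N$ minibatches await their forward pass at stage 1.

**Lemma 1.** *Under FIFO, every state can be reached from the cold state by lengthening finitely many tasks.*

*Proof.* By lengthening tasks we can choose which nonempty stage finishes next. Consider the directed graph of these moves. The out-degree of a state is its number of nonempty queues. So is its in-degree, since a move is undone by returning the last task of a queue to the head of the queue it came from. Hence every edge lies on a cycle, and reachability is symmetric.

It remains to reach the cold state from any state. Run only stage 1 until it is empty. Then run the other stages until they are empty. Finally, run the $N$ backward tasks at stage 1. ∎

### 2.2 Fluid Limits

Let $A_i(t)$ and $B_i(t)$ be the numbers of the last minibatches whose forward and backward tasks have left stage $i$ by time $t$. Let $W_i(t)$ be the unfinished work at that stage, and $I_i(t)$ its idle time since time 0.

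We use the fluid method [9, 10]. Fix $\nu>0$, number minibatches so that $B_1(0)=0$, and divide all times and counts by $N/\nu$. Put $A_0=B_1+\nu$ and $B_k=A_k$. For $i=k$, read $f_k=\ell$ below and omit the backward terms.

**Lemma 2.** *Fix a pipeline. Any sequence of scaled FIFO executions with $N\to\infty$, observed from arbitrary starting times, has a subsequence that converges uniformly on bounded intervals. The limit is Lipschitz, $I_i$ increases only when $W_i=0$, and*

$$W_i=f_i(A_{i-1}-A_i)+b_i(B_{i+1}-B_i),\qquad f_i\dot A_i+b_i\dot B_i=1-\dot I_i, \tag{1}$$

$$A_i(t+W_i(t))=A_{i-1}(t),\qquad B_i(t+W_i(t))=B_{i+1}(t). \tag{2}$$

*The maps $t\mapsto t+W_i(t)$ are nondecreasing.*

*Proof.* Since task times are positive, the scaled functions are uniformly Lipschitz up to $O(1/N)$, and Arzelà–Ascoli applies. The integrated form of (1) holds up to one task. The other properties hold exactly. All of them pass to the limit. ∎

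## 3 Work-Conserving Schedules

A schedule is *work-conserving* if no stage idles while it holds a task. Let $f=\max_{i<k} f_i$, $b=\max_{i<k} b_i$ and $\Lambda=\max(\ell,f+b)\le2\sigma$.

**Theorem 1.** *Every work-conserving schedule has period at most $\Lambda+(L-\Lambda)/N$. For each $N$, there are three-stage pipelines on which FIFO, started cold, comes arbitrarily close both to this bound and to $2\sigma$.*

*Proof.* Start at the completion of minibatch $n$, which admits minibatch $n+N$. Go back to the start of the maximal interval during which this stage has held a task of this type. That interval starts with a completion at the preceding position of the route, and we repeat from there.

After $2k-1$ intervals we reach the admission of some minibatch $n_0$. In chronological order, interval $j$ runs the tasks of its own type numbered $n_{j-1},\dots,n_j$, where $n_0\le\dots\le n_{2k-1}=n$. The rest of each interval is spent on tasks of the opposite type.

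The first $k-1$ intervals visit stages in increasing order. The backward tasks they contain therefore belong to distinct minibatches, numbered strictly between $n_0-N$ and $n_{k-1}$. Likewise, the forward tasks in the last $k-1$ intervals belong to distinct minibatches strictly between $n_k$ and $n+N$.

The total length is thus at most $L+(h-1)\Lambda$, where $h=n+N-n_0\ge N$. This is at most $h(\Lambda+(L-\Lambda)/N)$. Iterating proves the bound, since reaching time 0 adds only a constant independent of $n$.

For tightness, take $f_1=b_2=\ell=\epsilon<1/N$ and $b_1=f_2=1$. All $N$ forward tasks reach stage 2 before it finishes the first, so they precede all its backward tasks. All $N$ backward tasks then reach stage 1 before it finishes the first. The cold state recurs after more than $2N$ time units, while $\sigma=1+\epsilon$ and the bound is $2+3\epsilon/N$. ∎

If $b_i/f_i$ is the same at every stage, then $\Lambda=\sigma$ and our question is settled. Note also that the example changes with $N$. From now on we fix the pipeline first and then let $N$ grow.

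## 4 FIFO with Balanced Stages

**Theorem 2.** *On every balanced pipeline, the FIFO period tends to $\sigma$ as $N\to\infty$, uniformly over initial states.*

*Proof.* Take $\sigma=\nu=1$ and put $\pi=b_1\cdots b_{k-1}$. We show that every fluid limit has $I_k(t)\le1/\pi$ for all $t$. By Lemma 2, for fixed $H$ and large $N$, the last stage then idles at most $(1+1/\pi)N$ in any interval of length $HN$. Since $H$ is arbitrary, this suffices.

Write $\alpha_i=\dot A_i$ and $\beta_i=\dot B_i$. For $i<k$, define

$$\eta_i=\alpha_{i-1}-\beta_{i+1},\qquad \omega_i=\alpha_i-\beta_i,\qquad U_i^\pm(t)=\int_t^{t+W_i(t)}(\omega_i)_\pm .$$

By (2), $A_{i-1}-B_{i+1}$ is a continuous monotone reparametrization of $A_i-B_i$. Such a reparametrization preserves positive and negative variation, so $\dot U_i^\pm=(\eta_i)_\pm-(\omega_i)_\pm$ almost everywhere. Also, $U_i^++U_i^-$ is at most the scaled number of tasks at stage $i$.

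For $0\le i<k$, let $w_i=1-b_{i+1}\cdots b_{k-1}$. Then $w_{k-1}=0$ and $w_{i-1}=f_i+b_iw_i\ge w_i$. Set

$$V=\sum_{i=1}^{k-1}(w_{i-1}U_i^++U_i^-)\in[0,1],$$

$$\Phi_i=w_i(\alpha_i-1)_++(1-\alpha_i)_+-|\beta_{i+1}-1|.$$

We claim that almost everywhere

$$w_{i-1}\dot U_i^++\dot U_i^-\le\Phi_{i-1}-\Phi_i-\mathbf 1_{\{W_i>0\}}(1-w_{i-1})(1-\beta_{i+1})_+. \tag{3}$$

If $W_i=0$, arrival and departure rates agree. The left side is zero and the right side is $(w_{i-1}-w_i)(\alpha_i-1)_+\ge0$.

If $W_i>0$, then (1) gives $\alpha_i-1=b_i\omega_i$ and $\beta_i-1=-f_i\omega_i$. Hence

$$w_i(\alpha_i-1)_++(1-\alpha_i)_++|\beta_i-1|=w_{i-1}(\omega_i)_++(\omega_i)_- .$$

Now (3) follows from

$$(\eta_i)_+\le(\alpha_{i-1}-1)_++(1-\beta_{i+1})_+,\qquad(\eta_i)_-\le(1-\alpha_{i-1})_++(\beta_{i+1}-1)_+ .$$

Sum (3) over $i$. We have $\Phi_0\le0$ because $\alpha_0=\beta_1$. We have $\Phi_{k-1}\ge0$ because either $\beta_k=1$ or $\beta_k=\alpha_{k-1}\le1$. When $\dot I_k>0$, the last nonempty stage $i$ satisfies $i<k$ and $\beta_{i+1}=\beta_k=1-\dot I_k$. Therefore $\dot V\le-\pi\dot I_k$, and $I_k\le1/\pi$. ∎

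Consequently, FIFO approaches period $\sigma$ on *any* pipeline once its tasks are padded to make every stage time equal to $\sigma$. The next section shows that this padding can strictly increase throughput.

## 5 FIFO with Nearly Balanced Stages

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\gamma>0$, there is a five-stage pipeline with positive task times and all stage times in $[1-\gamma,1]$ on which, for every sufficiently large $N$, FIFO has period at least $1+c$ from some state.*

By Lemma 1, a temporary disturbance can produce that state. By Theorem 2, lengthening the stages to 1 brings the period back to $1+o(1)$.

**The Pipeline:** Fix a small absolute constant $\rho>0$ and put $u=\rho^4$. Let $\epsilon\le u^2$ be sufficiently small and positive, and put $\kappa=1+\epsilon+\epsilon u$. The task times are as follows.

| Stage | 1 | 2 | 3 | 4 |
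|---|---|---|---|---|
| Forward | $\epsilon/\kappa$ | $1-\epsilon u$ | $\epsilon u$ | $1/\kappa$ |
| Backward | $1/\kappa$ | $\epsilon u$ | $1-\epsilon u$ | $\epsilon/\kappa$ |

Stage 5 has $\ell=1/\kappa=f_4$. We start it empty, so it never holds more than one task and is empty in all our fluid limits. We scale with $\nu=4$. All stage times are at most 1 and tend to 1 as $\epsilon\to0$.

**The Two Halves:** Stages 1 and 2 form one half, and stages 4 and 3 form its mirror image. Stages 2 and 3 are *inner*, and stages 1 and 4 are *outer*. Forward tasks in the left half and backward tasks in the right half are *inward*. The others are *outward*.

For either half, let $x,y$ be the workloads of its inner and outer stages, and $I,J$ their idle times. Let $n_{\rm in},n_{\rm out}$ count its inward and outward tasks, and put

$$m=\tfrac12(n_{\rm in}+n_{\rm out}),\qquad p=n_{\rm in}-n_{\rm out},\qquad q=p+2\epsilon x,\qquad X=x-I .$$

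A bar denotes the other half, so $m+\bar m=2$.

**Workings of the Oscillation:** Informally, $x$ moves like a ball in $[0,m]$ with momentum $p$. At $x=m$ the outer stage idles, which reverses $p$. At $x=0$ the inner stage idles, which stops the ball and hands its momentum to the other half. The short tasks of the outer stages cause friction. Meanwhile, the resting half gains momentum, because its outer stage is slightly fast. At $|p|\approx u$ this gain pays for the friction, and the inner stages keep idling in turn.

To prove this, we must control the short fluctuations of $x$. Define

$$t'=t+x(t),\qquad t^+=t'+y(t').$$

An outward task that enters the half at time $t$ leaves the inner stage at $t'$ and the outer stage at $t^+$. Call $(t,s)$ a *pair* if $t\le s\le t^+$. Its *drop* is $X(t)-X(s)$, and its *rise* is $X(s)-X(t)$. Let $D(T)$ and $R(T)$ be the largest drop and rise among pairs in $[T,T+3]$.

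**Good Executions:** Designate one half as active and use bars for the resting half. Put

$$v=q(0)/u,\qquad d=m(0)-1+q(0)/4-\epsilon.$$

A scaled execution or fluid limit is *good at time 0* if, for one of the two designations:

- (G1) $x,y,\bar x,\bar y\ge\epsilon^2$ on $[0,3]$;
- (G2) $x(0)\le2\rho^2$ and $\bar x(0)\le\rho^2/2$;
- (G3) $D(0)\le\rho^3$ and $\bar D(0)\le\rho^3-\epsilon/\sqrt\rho$;
- (G4) $\epsilon\rho^2\le\bar q(0)\le3\epsilon\rho^2$;
- (G5) $|v-1|\le2\rho$ and $|d|\le\rho$.

It is *strictly good* if all these inequalities are strict. Both notions extend to other times by translation. The Appendix proves the following lemma.

**Lemma 3.** *Every fluid limit that is good at time 0 is strictly good at some $T\in[1/u,3/u]$, and satisfies $I(T)>u/2$.*

*Proof of Theorem 3.* The quantities in (G1)–(G5) are continuous under uniform convergence to a fluid limit. Hence, for all large $N$, a scaled execution that is good at some time is good again between $1/u$ and $3/u$ time units later, with at least $u/2$ of inner idle time in between. Otherwise Lemma 2, applied to a sequence of exceptions, would contradict Lemma 3.

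To obtain a good initial state, prescribe

$$x(0)=\bar x(0)=\rho^2/4,\qquad v=1,\qquad d=0,\qquad \bar q(0)=2\epsilon\rho^2.$$

These values determine the task counts. In both queues of each half, interleave the two types evenly in the ratio $r=n_{\rm in}/n_{\rm out}$ of that half.

If $\epsilon$ were zero, the inner stage would emit inward and outward tasks at rates $1$ and $1/r$, and the outer stage at rates $r$ and $1$. Each queue would receive tasks in its existing ratio, and $x$ would have slope $r-1\ge0$, which is $O(u)$.

Now let $\epsilon>0$. While all four workloads exceed $\rho^2/8$, the tasks served in the next $\rho^2/8$ time units are already queued. Induction over such intervals shows that all fluid rates on $[0,3]$ are within $C_\rho\epsilon$ of the rates above. For small $\epsilon$, every fluid limit of these states is therefore strictly good, and the states themselves are good for large $N$.

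From such a state, stages 2 and 3 together idle at a long-run rate of at least $u^2/6$. Each spends one time unit per minibatch, so the throughput is at most $1-u^2/12$. The theorem holds with $c=u^2/12$, which does not depend on $\epsilon$. ∎

## 6 Related Work

GPipe [2] and PipeDream [3] prescribe the order of forward and backward tasks. Beaumont et al. study the optimization of periodic schedules [6], and Ilin and Richtárik study the convergence of PipeDream [5]. The closest guarantee for a readiness-driven scheduler is that of Liu et al. [4]. They bound the makespan of one iteration under a rule that alternates between ready backward and forward tasks. Their bound is nearly optimal when the last stage is the bottleneck. Theorem 1 covers every work-conserving rule with a bounded number of minibatches in flight.

In queueing terms, a virtual worker is a closed re-entrant line, and we ask whether FIFO is *efficient* in the sense of Jin, Ou and Kumar [13]. The route $1,2,2,1$ is that of Lu and Kumar's unstable priority network [11]. Harrison and Nguyen exhibited badly behaved closed networks [12], and Dumas showed that stability under priorities need not be monotone in the parameters [16]. The bunching in Theorem 1 is akin to effects described by Whitt [14] and by Zhang, Shenker and Clark [15].

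Bramson [7] and Seidman [8] constructed unstable open FIFO networks in which some station is visited at least three times. We know of no earlier inefficient FIFO line with fixed positive service times and at most two visits per station.

On the positive side, Bramson proved convergence of FIFO fluid models in which all classes at a station share one mean service time [9]. Here that would require $f_i=b_i$. Theorem 2 borrows his device of integrating departure rates over $[t,t+W_i(t)]$, but uses a weighted variation in place of entropy. The reversal in Step 3 of the Appendix is a form of Pitman's transform [17].

## 7 Conclusion

FIFO attains the bottleneck throughput on balanced pipelines as $N$ grows, but an arbitrarily small imbalance can cost a fixed fraction of it. Padding the faster stages, or fixing the order of tasks, removes the loss.

Our counterexample uses very unequal forward and backward times and a large $N$. Its constant $c$ is small, and we have not evaluated it. We do not know whether a fixed pipeline can approach the factor of two in Theorem 1 for all large $N$, or whether such a persistent loss can arise from an undisturbed cold start.

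## A Appendix: Proof of Lemma 3

All constants in $O(\cdot)$ are absolute. Recall that $u=\rho^4$ and $\epsilon\le u^2$. Put $\delta=\epsilon\rho^3$, and write $I[t,s]=I(s)-I(t)$, and likewise for other idle times.

Let $t^*$ be the smaller of $3/u$ and the first time at which $I+J+\bar I+\bar J=3u$. We work before $t^*$, and check at the end that it is not reached.

### A.1 Estimates for either half

We use the indices of the left half. The right half follows by exchanging $A_i$ with $B_{5-i}$, since stage 5 is empty.

Task counts are bounded by 4. Hence (1) gives $x=A_1-A_2+O(\epsilon u)$ and, over any interval,

$$\Delta A_2=\Delta t-\Delta I+O(\epsilon u),\qquad \Delta B_3=\Delta t-\Delta\bar I+O(\epsilon u),$$

$$\Delta B_1+\epsilon\Delta A_1=\kappa(\Delta t-\Delta J).$$

In particular, $\Delta X=\Delta A_1-\Delta t+O(\epsilon u)$. Since $n_{\rm in}=A_0-A_2$ and $n_{\rm out}=B_3-B_1$,

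$$\begin{aligned}\Delta n_{\rm in}&=\epsilon u\Delta t-\epsilon\Delta x+\Delta I-\Delta J+O(\epsilon u),\\ \Delta n_{\rm out}&=-\epsilon u\Delta t+\epsilon\Delta x-\Delta\bar I+\Delta J+O(\epsilon u).\end{aligned} \tag{4}$$

Consequently,

$$\Delta q=2\epsilon u\Delta t+\Delta I+\Delta\bar I-2\Delta J+O(\epsilon u),\qquad 2\Delta m=\Delta I-\Delta\bar I+O(\epsilon u). \tag{5}$$

Thus $p=O(u)$ and $m=m(0)+O(u)=1+O(\rho)$ throughout.

By (2), during $[t,t^+]$ the outer stage completes $n_{\rm out}(t)$ outward tasks and $n_{\rm in}(t')$ inward tasks. It does not idle on $[t',t^+]$. Therefore $t^+-t=b_1n_{\rm out}(t)+f_1n_{\rm in}(t')+J[t,t']$, which gives

$$t^+-t=x(t)+y(t')=n_{\rm out}(t)+J[t,t']+O(\epsilon u)=m+O(u). \tag{6}$$

Moreover, $X(t^+)-X(t)=n_{\rm in}(t')-(t^+-t)+O(\epsilon u)$. Using (4), (6) and $I[t,t']=0$, we obtain

$$X(t^+)=X(t)+q(t)-\epsilon x(t)-\epsilon x(t')-2J[t,t']+O(\epsilon u). \tag{7}$$

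We call one application of $t\mapsto t^+$ a *round*. This map is continuous and nondecreasing. It sends pairs to pairs, and every pair starting at or after $0^+$ is the image of a pair. By (5) and (7), if $(t,s)$ has drop $z$, then its image has drop

$$(1-\epsilon)z+\epsilon\big(x(s')-x(t')\big)-(I+\bar I)[t,s]+2J[t',s']+O(\epsilon u). \tag{8}$$

**Lemma 4.** *The oscillation of $x$ on $[T_0,T_0+4]$ is at most $\min(D(T_0),R(T_0))+O(u)$. For $T_0\le T_1$,*

$$D(T_1)\le D(T_0)+O\big(\epsilon+J[T_0,T_1+3]\big),$$

$$R(T_1)\le R(T_0)+O\big(\epsilon+(I+\bar I)[T_0,T_1+3]\big).$$

*Proof.* By (7), a round changes $x$ by $O(u)$, and $x-X=O(u)$. Any two times in $[T_0,T_0+4]$ can be moved by boundedly many images or preimages to form a pair in $[T_0,T_0+3]$, in either order. This proves the first claim.

Now advance the window by at most $1/2$. Each new pair is the image of an old one. Apart from idle terms, (8) bounds its drop by

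$$(1-\epsilon)D+\epsilon(D+O(u))+O(\epsilon u)=D+O(\epsilon u),$$

and the same computation holds for its rise. Only $J$ adds to drops, and only $I+\bar I$ adds to rises. Summing over $O(1/u)$ advances proves both bounds. ∎

By (G3) and Lemma 4, $x$ oscillates by $O(\rho^3)$ on every interval of bounded length. Hence (7) gives

$$x(t^+)=x(t)+p(t)+I[t,t^+]-2J[t,t']+O(\delta), \tag{9}$$

and (6) gives, after time 3,

$$x+y=m+O(\rho^3). \tag{10}$$

### A.2 One passage of the oscillation

Unbarred symbols now refer to the active half, and $m$ means $m(0)$. Let $t_1$ be the first zero of $y$ and $t_2$ the first zero of $x$. Put $T=t_2+\rho^{-2}$. We consider times up to $\min(t^*,T+3)$.

**Step 1: The resting half never idles.** Until one of its stages empties, (5) gives

$$\bar q(t)=\bar q(0)+2\epsilon ut+I(t)+O(\epsilon u). \tag{11}$$

By (9), $\bar x$ changes by $I(t)+O(\epsilon)$ per round. Thus $\bar x\le\rho^2/2+O(\rho^3)$ up to $t_2$, and $\bar x=O(\rho^2)$ afterwards. By (10), $\bar y>0$.

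Suppose that the first zero of $\bar x$ were $t^+$. Then $\bar x(t)=O(u)$, so $\bar p(t)\ge\epsilon\rho^2-O(\epsilon u)$ by (G4) and (11). But then (9) gives $\bar x(t^+)>0$. Hence $\bar I=\bar J=0$, and (11) holds throughout.

**Step 2: The inner queue grows and the fluctuations shrink.** Put $p_0=uv$. Until an active stage empties, $p=p_0+O(\epsilon)$. Each round adds $p_0+O(\epsilon)$ to $x$. By (4) and (6), each round lasts $\tau+O(\epsilon)$, where $\tau=0^+=m+O(u)$. So the outer stage empties first, and (10) and (5) give

$$t_1=\frac{m^2}{uv}\big(1+O(\rho^2)\big),\qquad P:=p(t_1)=uv+2\epsilon ut_1-2\epsilon m+O(\delta). \tag{12}$$

We claim that

$$D(t_1-3)\le\rho^3-\frac{\epsilon}{2\rho}. \tag{13}$$

Let $\psi$ be the $\tau$-periodic function that equals $x-x(0)$ on $[0,\tau)$. Then $\psi=O(\rho^3)$. Errors of $O(\epsilon)$ per round accumulate to $O(\epsilon/u)=O(u)$. Hence, for $z\le t_1$,

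$$x(z)=x(0)+p_0z/\tau+\psi\big(z+O(u)\big)+O(u). \tag{14}$$

Take a pair in $[t_1-3,t_1]$. It is the $M$-th image of a pair $(r_0,s_0)$ in $[0,3]$, where $Mp_0=\tau+O(\rho^2)$. Write $(r_j,s_j)$ for the intermediate images. Then

$$s_j'=s_0'+j(\tau+p_0)+O(u),$$

and similarly for $r_j'$.

The function $t+x(t)$ is nondecreasing, and $\psi$ jumps by $O(u)$ at multiples of $\tau$. Therefore $\psi(\theta_1)\le\psi(\theta_2)+O(u)$ whenever $0\le\theta_2-\theta_1=O(u)$.

For a large constant $K$, it follows that $\psi(\theta+jp_0+O(u))$ is at most $O(u)$ above the average of $\psi$ on $\theta+Ku+[jp_0,(j+1)p_0]$. It is at most $O(u)$ below the average with $-K$ in place of $K$. These intervals tile an interval of length $\tau+O(\rho^2)$. So, for every $\theta$,

$$\sum_{j<M}\psi\big(\theta+jp_0+O(u)\big)=\frac1{p_0}\int_0^\tau\psi+O(1).$$

Put $E_j=x(s_j')-x(r_j')$. By (14), $\sum_{j<M}E_j=O(1)$. Also, each $E_j$ is $O(\rho^3)$. Iterating (8), the drop of our pair is at most

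$$(1-\epsilon)^M\rho^3+\epsilon\sum_{j<M}(1-\epsilon)^{M-1-j}E_j+O(\epsilon).$$

The weights in the sum are $1-O(u)$, so the middle term is $O(\epsilon)$. Since $(1-\epsilon)^M\le1-0.9\epsilon/u$, the drop is at most $\rho^3-0.9\epsilon/\rho+O(\epsilon)$. This proves (13).

**Step 3: Outer idling reverses $p$.** Before $t_2$ we have $I=\bar I=0$. On any interval of bounded length in that range, (4) and (6) give, for some constant $C$,

$$y(t')=C+J(t')-x(t)+O(\delta). \tag{15}$$

For $s=t'$, put $s^\circ=(t^+)'=(s+y(s))'$. This is a continuous nondecreasing map that advances time by $m+O(u)$. Combining (15), (9) and (5),

$$y(s^\circ)=y(s)-p(s)+J[s,s^\circ]+O(\delta). \tag{16}$$

Within bounded distance of $t_1$, we have $p(s)=P-2J(s)+O(\delta)$. There (16) reads

$$y(s^\circ)=y(s)+J(s)+J(s^\circ)-P+O(\delta).$$

Taking $s=t_1$ gives $J(t_1^\circ)\ge P-O(\delta)$. At any zero $s^\circ\le t_1+3$ of $y$, the same identity gives $J(s^\circ)\le P+O(\delta)$.

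For $t_1^\circ\le s\le t_2$, equation (5) now gives $p(s)<-u/2$. By (16), $y$ has no zero between $t_1+3$ and $t_2$. Thus $J=P+O(\delta)$ there.

We next show that

$$R(t_1+3)\le D(t_1-3)+O(\delta). \tag{17}$$

Near $t_1$, equations (9) and (15) give $x(t^+)=C+P-y(t')-J(t')+O(\delta)$. So the image of a pair $(t,s)$ has rise at most $y(t')+O(\delta)$.

Choose $t_0$ with $t_0'=t_1$, and note that $t_0^+=t_1$. For $t\in[t_0,t_1]$, choose $r\in[t_0,t]$ such that $r'$ is the last zero of $y$ up to $t'$. Then $J(r')=J(t')$, and (15) gives

$$y(t')=x(r)-x(t)+O(\delta)\le D(t_1-3)+O(\delta).$$

Every pair in $[t_1+3,t_1+6]$ arises from a pair starting in $[t_0,t_1]$ after boundedly many rounds. By (8), each round after the first adds at most $O(\delta)$ to the rise. This proves (17).

**Step 4: The inner queue drains.** Now $p=-uv+O(\epsilon)$ until $t_2$. By (9),

$$t_2-t_1=\frac{m^2}{uv}\big(1+O(\rho^2)\big).$$

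Put $Q=-q(t_2)$. By (5) and (12),

$$Q=2P-uv-2\epsilon ut_2+O(\delta)=uv-4\epsilon m+O(\epsilon\rho^2). \tag{18}$$

Lemma 4 gives

$$R(t_2-3)\le R(t_1+3)+O(\epsilon). \tag{19}$$

**Step 5: Inner idling transfers $p$ to the other half.** For $t\ge t_2-3$, as long as $y$ stays positive,

$$q(t)=-Q+2\epsilon u(t-t_2)+I(t)+O(\epsilon u).$$

Equation (9) at $t=t_2$ gives $I(t_2^+)\ge Q-O(\delta)$. At any zero $t^+$ of $x$, we have $x(t)=O(u)$, so (9) gives $I(t^+)\le Q+O(\delta)$. Hence, for $t\ge t_2^+$,

$$I(t)=Q+O(\delta),\qquad q(t)=2\epsilon u(t-t_2)+O(\delta). \tag{20}$$

From then on, $x$ changes by $O(\epsilon)$ per round. It remains $O(\rho^3)$, so $y$ does stay positive by (10).

We next show that

$$D(t_2+3)\le R(t_2-3)+O(\delta). \tag{21}$$

Near $t_2$, equation (9) reads $X(t^+)=x(t)-Q+O(\delta)$. So the image of a pair $(t,s)$ has drop at most $x(t)+O(\delta)$.

For $t\in[t_2,t_2^+]$, let $r$ be the last zero of $x$ up to $t$. Then $x(t)=X(t)-X(r)$. The pair $(r,t)$ is the image of a pair in $[t_2-3,t_2]$, where nothing idles. By (8), its rise is at most $R(t_2-3)+O(\delta)$. Each further round adds at most $O(\delta)$ to a drop, and (21) follows as in Step 3.

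In Steps 1–5, the total idle time never exceeds $P+Q+O(\delta)=(2+O(\rho))u$, and $T=(2+O(\rho))/u$. Therefore $t^*>T+3$. We also have $T\in[1/u,3/u]$ and $I(T)>u/2$.

**Step 6: The limit is strictly good at $T$, with the halves exchanged.**

*(G4).* By (20), $q(T)=2\epsilon\rho^2+O(\delta)$.

*(G1).* By (9), (11) and (20), $x>\epsilon\rho^2$ and $\bar x>u/2$ on $[T,T+3]$. Both outer workloads are close to 1 by (10).

*(G2).* We have $x(T)=O(\rho^3)<\rho^2/2$. By Step 1 and (20),

$$\bar x(T)\le\rho^2/2+\rho^2+O(\rho^3)<2\rho^2.$$

*(G3).* Combining (13), (17), (19), (21) and Lemma 4,

$$D(T)\le\rho^3-\frac{\epsilon}{2\rho}+O(\epsilon)<\rho^3-\frac{\epsilon}{\sqrt\rho}.$$

Since $\bar J=0$, Lemma 4 also gives $\bar D(T)\le\bar D(0)+O(\epsilon)<\rho^3$.

*(G5).* By (5), (11), (18) and (20),

$$\bar q(T)=uv-4\epsilon m+4\epsilon m^2/v+O(\epsilon\rho^2),$$

$$\bar m(T)=2-m-uv/2+2\epsilon m+O(\epsilon\rho^2).$$

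Write $v=1+e$, and recall that $m=1+d+O(u)$. The new values of $e$ and $d$ are

$$\tilde e=\Big(1-\frac{4\epsilon}{u}\Big)e+\frac{4\epsilon}{u}\big(d+O(\rho^2)\big),\qquad \tilde d=-(1-3\epsilon)d-\epsilon e+O(\epsilon\rho^2).$$

Since $|e|\le2\rho$ and $|d|\le\rho$,

$$|\tilde e|\le2\rho-\frac{4\epsilon}{u}\big(\rho-O(\rho^2)\big)<2\rho,\qquad|\tilde d|\le\rho-\epsilon\big(\rho-O(\rho^2)\big)<\rho .$$

All five conditions hold strictly once $\rho$ is a sufficiently small absolute constant. ∎
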